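# Multivariate Local Fitting with Independent Linear Pre-Fits: The Exact Rate for Bounded Functions of Bounded Variation

Claude

*Autonomous unpublished manuscript*

## Summary

Einbeck (2003) proposed to smooth the data once and to use the result as the basis of a second local fit. We determine how much this can gain when the regression function has inhomogeneous smoothness. Throughout, the steps use independent subsamples and nonrandom global bandwidths, and unstable fits are set to zero. Lower bounds assume uniform design and Gaussian errors.

For bounded functions of bounded variation on $[0,1]^d$, $d\ge2$, the best worst-case mean integrated squared error with a fixed basis has order $n^{-1/(d+1)}$. One undersmoothed pre-fit reduces it to $n^{-2/(2d+1)}$. Our main result is that this is the limit of one refit: no fixed number of linear pre-fits of any kind, combined with any bandwidth matrix, has a better rate. Refitting $k$ times attains $n^{-(k+1)/(d(k+1)+1)}$, whose exponent tends to the minimax exponent $1/d$. This rate is exact for every $k$ if the windows are dyadic blocks. For bounded Sobolev classes $W^{s,p}$ with integer $s$ and $1\le p<2$, one refit on linear pre-fits can come arbitrarily close to the minimax exponent if and only if $s\ge d(2/p-1)$.

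**Key Words:** Bounded variation, data-driven basis, leverage, local fitting, lower bounds.

## 1 Introduction

The theory of multivariate local regression was developed for polynomial bases, see Ruppert & Wand (1994). Einbeck (2003, 2004) admitted other basis functions and found that the bias decreases when the basis resembles the regression function. This led him to use a preliminary smooth, the *pre-fit*, as the basis. In the 2003 paper he recommended an oversmoothed pre-fit on the evidence of simulations. He left the tuning and the theory open, the obstacle being that the basis is random. Related devices in image processing are the guided filter of He, Sun & Tang (2013) and the iterated guidance of Zhang, Shen, Xu & Jia (2014).

A random basis makes the estimator nonlinear in the responses. This matters for functions with edges or peaks, where linear estimators lose a power of $n$ (Donoho & Johnstone 1998; Sadhanala, Wang & Tibshirani 2016). The known remedies include thresholding, variable bandwidths (Lepski, Mammen & Spokoiny 1997) and total variation penalties. For bounded functions of bounded variation in $d\ge2$ dimensions, such penalties attain the minimax rate $n^{-1/d}$ up to logarithms (del Álamo, Li & Munk 2021; Hu, Green & Tibshirani 2022). We ask how much of the gap between the linear and the minimax rate can be closed by the choice of basis alone.

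The closest earlier result known to us is due to Arias-Castro & Donoho (2009). They showed that a median filter at a fine scale, followed by one at a coarse scale, improves the rate $n^{-1/3}$ to $n^{-3/7}$ for images with $n$ pixels and well-separated smooth edges. We borrow their order of scales. Our classes impose no geometry on the edges, and our main lower bound covers every linear first step, not only the bandwidths of a given one.

Section 2 gives a risk bound for local fitting that requires no smoothness of the basis. In Section 3 we find the best exponent of one refit, and in Section 4 we treat repeated refits. Section 5 contains two examples and Section 6 the discussion. Conditions and proofs are collected in the Appendix.

## 2 Local fitting with an arbitrary basis

Let $(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d., where $X_i$ has density $f$ on $\Omega=[0,1]^d$ and $m(x)=E(Y_i\mid X_i=x)$. Let $V$ be a finite-dimensional space of real Borel functions that contains the constants. At a point $x$ we minimize

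$$\sum_{i=1}^n\{Y_i-v(X_i)\}^2\,\omega(x,X_i),\qquad v\in V. \tag{1}$$

Unless stated otherwise, $\omega(x,t)=K(H^{-1/2}(t-x))$ with a positive definite matrix $H$. "Bandwidth $h$" means $H=h^2I$.

If all minimizers of (1) agree at $x$, their common value has the form $\sum_iw_i(x)Y_i$. We *accept* it if $|w(x)|^2=\sum_iw_i(x)^2\le1$. In all other cases we *discard* the fit and put $w(x)=0$. The local fit on $V$ is

$$\hat m(x)=\sum_iw_i(x)Y_i .$$

This is Einbeck's estimator, except that fits which are undetermined or noisier than a single observation are replaced by zero. The decision does not involve $Y_1,\dots,Y_n$. An accepted fit satisfies $\sum_iw_i(x)v(X_i)=v(x)$ for all $v\in V$.

**Theorem 1.** *Assume (A2), $|m|\le1$, $0\le\omega\le1$ and $\dim V\le r$. Let $Q\subset Q^*\subset\Omega$ be Borel sets and $\kappa\in(0,1]$. Suppose that for $x\in Q$ we have $\omega(x,t)\ge\kappa$ if $t\in Q$, and $\omega(x,t)=0$ if $t\in\Omega\setminus Q^*$. Then*

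$$E\int_Q(\hat m-m)^2f\le\frac{6r}{\kappa}\Big\{\inf_{v\in V}\int_{Q^*}(m-v)^2f+\frac{1+\sigma^2}{n}\Big\}. \tag{2}$$

The proof localizes the leave-one-out argument of Forster & Warmuth (2002) and Mourtada, Vaškevičius & Zhivotovskiy (2021). Since the constant does not depend on the basis, (2) can be applied conditionally to a basis computed from independent data. The fit is then a local version of linear aggregation (Nemirovski 2000).

Now fix an integer $s\ge1$ and $1\le p<2$, and put

$$\mu(B)=\sum_{|\nu|=s}\int_B|\partial^\nu m|^p .$$

Derivatives are weak, and for $p=1$ they may be measures on the interior of $\Omega$. Define

$$\mathcal F=\{m:\ |m|\le1,\ \mu(\Omega)\le1\},\qquad \mathcal R(\hat m)=\sup_{m\in\mathcal F}E\int_\Omega(\hat m-m)^2f .$$

Bounded variation is the case $s=p=1$. With $\gamma=sp/d$ and $\tau=1-p/2$, let

$$\alpha_k=\min\Big\{\frac{2s}{2s+d},\frac{(k+1)\gamma}{k+1+\gamma}\Big\}=\frac{\gamma}{1+\max\{\gamma-\tau,\ \gamma/(k+1)\}}. \tag{3}$$

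These exponents increase from $\alpha_0=\gamma/(1+\gamma)$ to $\alpha_\infty=\min\{2s/(2s+d),\gamma\}$.

We write $\mathcal P$ for the polynomials of degree less than $s$. The fit on $\mathcal P$ with $h^d=n^{-1/(1+\gamma)}$ has $\mathcal R=O(n^{-\alpha_0})$, see B.2. Constants $c,C>0$ depend only on $d,s,p$, the constants in (A1) to (A3), and the number of refits.

## 3 One refit

Let $\mathcal S_0,\mathcal S_1,\dots$ be independent samples of size $n$. Splitting one sample into a fixed number of such parts changes only the constants.

All our upper bounds use the following bandwidths. For $\alpha_0\le\alpha\le\alpha_\infty$ and $k\ge1$, the *$(\alpha,k)$-ladder* is the geometric sequence $h_0\le\dots\le h_k\le1$ given by

$$\varepsilon=n^{-\alpha},\qquad h_0^d=\varepsilon^{1/\gamma},\qquad h_k^d=\frac1{n\varepsilon},\qquad h_j^d=\theta^jh_0^d. \tag{4}$$

Here $\theta^k=n^{\alpha+\alpha/\gamma-1}$, so that $1\le\theta\le n^{1/k}$.

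**Theorem 2.** *Assume (A1) and (A2), and take the $(\alpha_1,q)$-ladder. Let $\phi_0,\dots,\phi_{q-1}$ be the fits of $\mathcal S_0$ on $\mathcal P$ with bandwidths $h_0,\dots,h_{q-1}$. Let $\hat m$ be the fit of $\mathcal S_1$ on $\mathcal P+\operatorname{span}(\phi_0,\dots,\phi_{q-1})$ with bandwidth $h_q$.*

*(a) If $\gamma\le\tau$ and $q=1$, then $\mathcal R(\hat m)\le Cn^{-\alpha_1}$.*

*(b) If $\gamma>\tau$, then $\mathcal R(\hat m)\le Cq\,n^{-\alpha_1+1/q}$ with $C$ independent of $q$. In particular, $q=\lceil\log n\rceil$ gives $\mathcal R(\hat m)\le Cn^{-\alpha_1}\log n$.*

One might hope to do better with other pre-fits. Denote the responses in $\mathcal S_0$ by $Y_i'$, and call

$$\phi(x)=L_0(x)+\sum_{i=1}^nL_i(x)Y_i' \tag{5}$$

a *linear pre-fit* if $L_0,\dots,L_n$ are measurable functions of $x$ and the design of $\mathcal S_0$. Nothing else is required, and they may change with $n$. Kernel, spline and series estimators and their derivatives are included, provided their tuning does not use the responses. So is every deterministic basis function.

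**Theorem 3.** *Assume (A1), (A3) and $\gamma\le1$. There are $c>0$ and $n_0$ such that the following hold for $n\ge n_0$.*

*(a) For every $q$, all linear pre-fits $\phi_1,\dots,\phi_q$ and every nonrandom bandwidth matrix $H$, the fit $\hat m$ of $\mathcal S_1$ on $\operatorname{span}(1,\phi_1,\dots,\phi_q)$ satisfies*

$$\mathcal R(\hat m)\ge c\,(q+1)^{-5}\,n^{-2\gamma/(2+\gamma)}. \tag{6}$$

*(b) Every estimator that is linear in the responses of one sample, in particular every fit on a fixed basis, has $\mathcal R\ge cn^{-\alpha_0}$.*

*(c) Every estimator based on a fixed number of the samples has $\mathcal R\ge cn^{-\gamma}$.*

Part (a) is the main result. Parts (b) and (c) are of a classical type and are included for comparison.

We also use the bound of Stone (1982): under (A3), the minimax integrated squared risk over a ball of $C^s(\Omega)$ is at least of order $n^{-2s/(2s+d)}$. The class $\mathcal F$ contains such a ball, and $\alpha_1=\alpha_\infty=2s/(2s+d)$ whenever $\gamma\ge2\tau$, in particular for $\gamma>1$. Hence, for all $s$ and $p$, **$\alpha_1$ is the supremum of the exponents attainable by one refit on a fixed number of linear pre-fits.** By (3), it equals $\alpha_\infty$ exactly when $\gamma\ge2\tau$, that is, when $s\ge d(2/p-1)$.

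The exponent in (6) has an informal explanation. Consider a bump that covers $\lambda$ observations inside a window of $T$ observations. A pre-fit that resolves the bump has signal energy $\lambda$ and noise energy $T/\lambda$ in the window. The refit therefore keeps the bump only if $T\lesssim\lambda^2$, in which case its variance is at least of order $\lambda^{-2}$. Such bumps may cover a fraction $(\lambda/n)^\gamma$ of $\Omega$. Equating the two errors gives (6).

The work in the proof is to exclude combinations of pre-fits, with data-dependent coefficients, in which the noise cancels. Lemma 3 does this by bounding the leverages of any subspace whose spanning vectors are affine functions of a Gaussian vector.

## 4 Repeated refits

A refit is itself nonlinear, so Theorem 3(a) does not apply when it serves as the next basis. This suggests the following algorithm.

1. Let $\hat m_0$ be the fit of $\mathcal S_0$ on $\mathcal P$ with bandwidth $h_0$.
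2. For $j=1,\dots,k$, let $\hat m_j$ be the fit of $\mathcal S_j$ on $\mathcal P+\operatorname{span}(\hat m_{j-1})$ with bandwidth $h_j$.

**Theorem 4.** *Assume (A1) and (A2), and fix $k\ge1$.*

*(a) If $\gamma\le\tau$, the $(\alpha_k,k)$-ladder gives $\mathcal R(\hat m_k)\le Cn^{-\alpha_k}$.*

*(b) If $\gamma>\tau$, the $(\alpha_\infty,k)$-ladder gives $\mathcal R(\hat m_k)\le Cn^{-\alpha_\infty+1/k}$.*

Together with Theorem 3(c) and Stone's bound, this shows that $\alpha_\infty$ is the minimax exponent and that repeated refits approach it. For $\gamma\le\tau$, two refits with one data-driven basis function each beat one refit on any $n^{o(1)}$ linear pre-fits by a power of $n$.

For $k\ge2$ we can prove a matching lower bound when the windows do not slide. We speak of *block windows* if step $j$ uses a nonrandom partition of $\Omega$ into congruent dyadic cubes, and $\omega(x,t)$ indicates that $x$ and $t$ lie in the same cube.

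**Theorem 5.** *Theorem 4 also holds for block windows with side lengths in $(h_j/2,h_j]$. Conversely, assume (A3), $s=1$ and $\gamma\le1$, and fix $k\ge1$. For all large $n$ and every choice of the $k+1$ block sizes, increasing or not,*

$$\mathcal R(\hat m_k)\ge c\,n^{-(k+1)\gamma/(k+1+\gamma)}.$$

## 5 Examples

For bounded variation we have $\gamma=1/d$ and $\tau=1/2$. Thus $\gamma\le\tau$ for $d\ge2$, and each refit uses just the constant and the preceding fit.

| Method | Exponent | $d=2$ | $d=3$ | Matching lower bound |
|---|---|---|---|---|
| Fixed basis | $1/(d+1)$ | $1/3$ | $1/4$ | all linear estimators |
| One refit | $2/(2d+1)$ | $2/5$ | $2/7$ | any fixed number of linear pre-fits |
| Two refits | $3/(3d+1)$ | $3/7$ | $3/10$ | block windows |
| Three refits | $4/(4d+1)$ | $4/9$ | $4/13$ | block windows |
| Limit | $1/d$ | $1/2$ | $1/3$ | all estimators |

Table 1: Exponents of the worst-case risk for bounded variation, $d\ge2$.

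For $d=2$ the bandwidth of the ordinary fit is $n^{-1/3}$. Theorem 2 uses $n^{-2/5}$ for the pre-fit and $n^{-3/10}$ for the refit. In this setting the gain thus comes from an undersmoothed basis, in contrast to the doubled bandwidth that Einbeck (2003) recommends for his smooth example with a single sample.

As a second example take $s=2$ and $p=1$, for which Theorem 2 uses local linear pre-fits. For $d\le2$, one refit on $\lceil\log n\rceil$ pre-fits is minimax up to a factor $\log n$. For $d\ge3$ the best exponent of one refit is $2/(d+1)$, which is smaller than the minimax exponent $\min\{4/(d+4),2/d\}$.

## 6 Discussion

A pre-fit basis gives local fitting spatial adaptivity without thresholding the responses or varying the bandwidth over $\Omega$. For $s<d(2/p-1)$ one refit achieves only part of what is possible. Adding linear pre-fits cannot close the remaining gap in the exponent, whereas repeating the refit closes it in the limit. We do not claim better rates than those of total variation penalties.

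Three questions remain open. Our proofs need independent samples, so they do not cover the original algorithm, which uses the same data twice. The lower bounds do not cover bandwidths selected from the data. Finally, for kernel windows and $k\ge2$ we have not shown that Theorem 4(a) is sharp.

## Appendix

## A Regularity conditions

**(A1)** $K$ is a Borel function with $\kappa\,1\{|u|\le\kappa\}\le K(u)\le1\{|u|\le1\}$ for some $\kappa\in(0,1]$.

**(A2)** $f\le\bar f<\infty$ and $\operatorname{Var}(Y\mid X)\le\sigma^2<\infty$.

**(A3)** $f=1$ and $Y=m(X)+\sigma\xi$, where $\sigma>0$ and $\xi$ is standard normal and independent of $X$.

The usual nonnegative compactly supported kernels satisfy (A1) after rescaling. Condition (A3) is a special case of (A2).

## B Proofs

We write $|B|$ for the volume of a set and $\|\cdot\|_F$ for the Frobenius norm. The test point $X_0$ has density $f$ and is independent of the data.

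### B.1 Proof of Theorem 1

Evaluate the functions of $V$ at those of $X_0,\dots,X_n$ that lie in $Q$. This gives a subspace of a Euclidean space. Let $\ell_i$ be the diagonal entry of its orthogonal projector that belongs to $X_i$, and put $\ell_i=0$ if $X_i\notin Q$. These *leverages* satisfy $\sum_i\ell_i\le r$.

**Lemma 1.** *Suppose $\omega\ge\kappa$ on $Q\times Q$ and $X_0\in Q$. Then*

$$|w(X_0)|^2+1\{\text{the fit at }X_0\text{ is discarded}\}\le2\ell_0/\kappa .$$

*Proof.* The left side is at most 1, so assume $\ell_0\le\kappa/2$. Every $v\in V$ satisfies $v(X_0)^2\le\ell_0\sum_{i\ge0}v(X_i)^21_Q(X_i)$, and hence

$$v(X_0)^2\le\frac{2\ell_0}\kappa\sum_{i\ge1}\omega(X_0,X_i)v(X_i)^2 .$$

Applied to the difference of two minimizers of (1), this shows that they agree at $X_0$. A minimizer for the response vector $y$ is a weighted orthogonal projection of $y$, so its weighted sum of squares is at most $|y|^2$. Thus $(w\cdot y)^2\le(2\ell_0/\kappa)|y|^2$ for all $y$. It follows that $|w|^2\le2\ell_0/\kappa\le1$, and the fit is accepted. ∎

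Fix $v\in V$ and put $e=m-v$ and $Z=\sum_{i=0}^ne(X_i)^21_{Q^*}(X_i)$. Condition on $X_0,\dots,X_n$ with $X_0\in Q$. An accepted fit has bias $\sum_iw_ie(X_i)-e(X_0)$ and variance at most $\sigma^2|w|^2$. A discarded fit has squared error at most 1. By Lemma 1 the conditional mean squared error is at most

$$2e(X_0)^2+\frac{2\ell_0}\kappa(2Z+1+\sigma^2).$$

Since $Z$ is symmetric in $X_0,\dots,X_n$, exchangeability gives

$$E\{\ell_0(2Z+1+\sigma^2)\}\le\frac r{n+1}E(2Z+1+\sigma^2)=2r\int_{Q^*}e^2f+\frac{r(1+\sigma^2)}{n+1}.$$

This proves (2). ∎

The same argument yields

$$P(X_0\in Q\text{ and the fit at }X_0\text{ is discarded})\le\frac{2r}{\kappa n}. \tag{7}$$

### B.2 Proof of Theorem 2

Put $B^{+t}=\Omega\cap(B+[-t,t]^d)$. For $h\le1$, let $\mathcal Q_h$ be the partition of $\Omega$ into cubes of side $1/\lceil\sqrt d/(\kappa h)\rceil$. For a fit with bandwidth $h$, Theorem 1 applies to every $Q\in\mathcal Q_h$ with $Q^*=Q^{+h}$.

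Each $Q^*$ is a box with sides in $[h,3h]$. For fixed $t$, the sets $Q^{+th}$, $Q\in\mathcal Q_h$, have bounded overlap. A box $B$ with all sides at least $h$ meets at most $C|B|/h^d$ cubes of $\mathcal Q_h$.

**Lemma 2.** *Let $m\in\mathcal F$, let $B\subset\Omega$ be a box with sides in $[h,3h]$, and put $b(B)=\inf_{P\in\mathcal P}\int_B(m-P)^2$. Then $b(B)\le Ch^{d\gamma}\mu(B)$. Moreover,*

$$b(B)^{1-\gamma}\le C\mu(B)\ \text{ if }\gamma\le\tau,\qquad b(B)^{1-\tau}\le Ch^{d(\gamma-\tau)}\mu(B)\ \text{ if }\gamma\ge\tau .$$

*Proof.* On the unit cube, the Sobolev–Poincaré inequality states that $\inf_P\|m-P\|_t\le C\mu(\Omega)^{1/p}$ whenever $p\le t\le2$ and $1/t\ge1/p-s/d$ (see Adams & Fournier 2003). It extends by mollification to derivatives that are measures.

Let $P$ be the $L^2(B)$-projection of $m$ on $\mathcal P$. This projection is bounded on every $L^t(B)$, $1\le t\le\infty$, uniformly in $B$. In particular $|m-P|\le C$. Rescaling $B$ to the unit cube therefore gives

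$$b(B)\le C\int_B|m-P|^t\le Ch^{d\{1+t(\gamma-1)/p\}}\mu(B)^{t/p}.$$

Take $t=p$, $t=p/(1-\gamma)$ and $t=2$, respectively. ∎

By Theorem 1, the fit $\phi$ on $\mathcal P$ with bandwidth $h$ satisfies

$$E\int_Q(\phi-m)^2f\le C\{n^{-1}+b(Q^*)\},\qquad Q\in\mathcal Q_h. \tag{8}$$

Summing over $Q$ gives $\mathcal R(\phi)\le C\{(nh^d)^{-1}+h^{d\gamma}\}$, which is the bound stated in Section 2.

Part (a) of the theorem is the case $k=1$ of Theorem 4(a), proved in B.4. For part (b), put $h=h_q$, fix $Q\in\mathcal Q_h$, and define

$$u=\mu(Q^{+3h}),\qquad D_j=\frac{(h/h_j)^d}{n},\qquad G_j=\big(h_j^{d(\gamma-\tau)}u\big)^{1/(1-\tau)},\qquad 0\le j\le q.$$

Sum (8) over the cubes of $\mathcal Q_{h_j}$ that meet $Q^*$. Lemma 2, bounded overlap and $1/(1-\tau)\ge1$ give

$$E\int_{Q^*}(\phi_j-m)^2f\le C\big(D_j+\min\{G_j,h_j^{d\gamma}u\}\big),\qquad j<q.$$

The best polynomial on $Q^*$ obeys the same bound with $j=q$. Apply Theorem 1 conditionally on $\mathcal S_0$ and use $D_j\ge1/n$:

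$$E\int_Q(\hat m-m)^2f\le Cq\min_{0\le j\le q}\big(D_j+\min\{G_j,h_j^{d\gamma}u\}\big). \tag{9}$$

We claim that

$$\min\{D_j,G_j\}\le D_j^\tau G_j^{1-\tau}=u\,(h^d/n)^\tau h_j^{d(\gamma-2\tau)}\le\varepsilon u. \tag{10}$$

If $\gamma\le2\tau$, the third expression is largest at $j=0$. In this case $\alpha_1=2\gamma/(2+\gamma)$ and $h^d/n=h_0^{2d}$, so its value is $uh_0^{d\gamma}=\varepsilon u$. If $\gamma\ge2\tau$, it is largest at $j=q$. Then (10) follows from the identity

$$n^{-\tau}(n\varepsilon)^{-(\gamma-\tau)}=\varepsilon\qquad\text{for }\varepsilon=n^{-\gamma/(1+\gamma-\tau)}. \tag{11}$$

Let $j$ be the largest index with $G_j\le D_j$. There are three cases.

- If $j=q$, the minimum in (9) is at most $2/n$.
- If $j<q$, it is at most $2D_j=2\theta D_{j+1}\le2\theta\varepsilon u$ by (10).
- If no such index exists, it is at most $D_0+h_0^{d\gamma}u\le2\varepsilon u$.

Summing over $Q$ gives $\mathcal R(\hat m)\le Cq\{(nh^d)^{-1}+\theta\varepsilon\}\le Cq\,n^{1/q}\varepsilon$. ∎

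### B.3 Proof of Theorem 3

**Leverages of a Gaussian subspace**

**Lemma 3.** *Let $c_a\in\mathbb R^N$ and $L_a\in\mathbb R^{N\times n}$ depend linearly on $a\in\mathbb R^r$. Define the $N\times r$ matrix $\Phi(y)$ by $\Phi(y)a=c_a+L_ay$. Let $\ell_i(y)$ be the diagonal entries of the orthogonal projector onto its range.*

*There exist numbers $\pi_i\ge0$ with $\sum_i\pi_i\le r^2+r$, matrices $F_1,\dots,F_r$ with $\|F_j\|_F\le1$, and a Borel function $\Lambda:\mathbb R^n\to[0,\infty]$ such that:*

*(i) $E\Lambda(y_0+\xi)\le2r$ for every $y_0\in\mathbb R^n$, where $\xi\sim N(0,I_n)$;*

*(ii) $\ell_i(y)\le2\pi_i+2r^2\Lambda(y)^2\sum_j(F_jy)_i^2$ for all $i$, whenever $\Lambda(y)<\infty$.*

Part (i) is a quantitative relative of the theorem that a locally linearly dependent space of operators contains a nonzero operator of low rank (Brešar & Šemrl 1999). Counting zeros along a rotation of two Gaussian vectors is a device used by Kane (2011). The determinant argument in (ii) is that of Auerbach bases and barycentric spanners (Awerbuch & Kleinberg 2008).

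*Proof.* Let $\delta(a)$ be the Frobenius distance from $L_a$ to the matrices of rank at most $r$. With the convention $0/0=0$, put

$$\Lambda(y)=\sup_a\frac{\delta(a)}{|\Phi(y)a|}.$$

(i) For $\eta>0$, append the rows $\eta I_r$ to $\Phi(y)$, and correspondingly $r$ zero rows to $L_a$. This leaves $\delta$ unchanged and replaces $|\Phi(y)a|^2$ by $|\Phi(y)a|^2+\eta^2|a|^2$. The resulting suprema increase to $\Lambda$ as $\eta\downarrow0$. By monotone convergence we may therefore assume that $N>r$ and that $\Phi(y)$ has rank $r$ for every $y$.

Let $P(y)\ne0$ be the exterior product of the columns of $\Phi(y)$. Its coordinates are polynomials in $y$ of degree at most $r$. Put $U=P/|P|$.

Fix $y$, and choose $a_1,\dots,a_r$ such that the vectors $u_j=\Phi(y)a_j$ are orthonormal. Let $\Pi$ project onto their span. The derivative of $U$ in direction $z$ is

$$U'(y)z=\pm\sum_{j=1}^ru_1\wedge\dots\wedge(I-\Pi)L_{a_j}z\wedge\dots\wedge u_r,$$

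where the $j$th factor is replaced in the $j$th term. The terms are mutually orthogonal, so

$$\|U'(y)\|_F^2=\sum_j\|(I-\Pi)L_{a_j}\|_F^2 .$$

For $a=\sum_j\beta_ja_j$ we have $|\Phi(y)a|=|\beta|$ and $\delta(a)\le\|(I-\Pi)L_a\|_F\le|\beta|\,\|U'(y)\|_F$. Hence

$$\Lambda(y)\le\|U'(y)\|_F. \tag{12}$$

Let $\tilde\xi$ be an independent copy of $\xi$, and put $y_t=y_0+\xi\cos t+\tilde\xi\sin t$ for $0\le t<2\pi$. By Crofton's formula, the length of the spherical curve $t\mapsto U(y_t)$ is $\pi$ times the expected number of zeros of $t\mapsto\langle g,P(y_t)\rangle$, where $g$ is an independent standard normal vector (Edelman & Kostlan 1995). This function is almost surely a nonzero trigonometric polynomial of degree at most $r$, so it has at most $2r$ zeros. The length is therefore at most $2\pi r$.

For each $t$, the pair $(y_t,dy_t/dt)$ has the law of $(y_0+\xi,\tilde\xi)$. Taking the expectation of the length gives

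$$E|U'(y_0+\xi)\tilde\xi|\le r. \tag{13}$$

Finally, every matrix $\Gamma$ satisfies $E|\Gamma\tilde\xi|\ge\sqrt{2/\pi}\,\|\Gamma\|_F$. To see this, normalize its singular values to $\sum s_i^2=1$ and use $(\sum s_i^2\tilde\xi_i^2)^{1/2}\ge\sum s_i^2|\tilde\xi_i|$. With (12) and (13) we obtain $E\Lambda(y_0+\xi)\le r\sqrt{\pi/2}\le2r$.

(ii) We return to the original $\Phi$. For $\eta>0$, the set $\{a:\delta(a)+\eta|a|\le1\}$ is compact with nonempty interior. Choose $a_1,\dots,a_r$ in it with maximal $|\det(a_1,\dots,a_r)|$. By Cramer's rule, every element of the set is a combination of the $a_j$ with coefficients in $[-1,1]$.

Let $\Pi_\eta$ project onto the sum of the ranges of best approximations of rank at most $r$ to $L_{a_1},\dots,L_{a_r}$. Its rank is at most $r^2$, and $\|(I-\Pi_\eta)L_{a_j}\|_F\le1$ for each $j$. By homogeneity,

$$\|(I-\Pi_\eta)L_a\|_F\le r\{\delta(a)+\eta|a|\}\qquad\text{for all }a.$$

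Take a limit of these projectors along a sequence $\eta\to0$, and enlarge its range to contain all $c_a$. This gives an orthogonal projector $\Pi_*$ of rank at most $r^2+r$, not depending on $y$, with

$$(I-\Pi_*)c_a=0,\qquad\|(I-\Pi_*)L_a\|_F\le r\,\delta(a)\qquad\text{for all }a.$$

Let $\pi_i$ be its diagonal entries. Let $F_1,\dots,F_r$ be a Frobenius-orthonormal basis of $\{(I-\Pi_*)L_a:a\in\mathbb R^r\}$, completed by zero matrices.

If $v=\Phi(y)a$ is a unit vector, then $\delta(a)\le\Lambda(y)$ and $v=\Pi_*v+(I-\Pi_*)L_ay$. By the Cauchy–Schwarz inequality,

$$|v_i|\le\sqrt{\pi_i}+r\Lambda(y)\Big\{\sum_j(F_jy)_i^2\Big\}^{1/2}.$$

Since $\ell_i(y)$ is the maximum of $v_i^2$ over such $v$, or zero if there is none, (ii) follows. ∎

**The test functions**

Fix $A\in(0,1]$ and a smooth function $\psi$ with compact support in $(0,1)^d$ such that $0\le\psi\le A$, $\psi=A$ on a set of volume at least $1/2$, and $\psi\in\mathcal F$.

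Partition $\Omega$ into $M$ congruent cubes and put $\lambda=n/M$. For such a cube $S$, let $\psi_S$ be $\psi$ rescaled to $S$, with unchanged height. Its $\mu$-mass is at most $M^{\gamma-1}$. Choose $J\le M^{1-\gamma}$ cubes uniformly without replacement, and let $m=\sum\pm\psi_S$ over these cubes, with independent fair signs. Then $m\in\mathcal F$.

Let $P^*$ denote probability conditional on the cube of $X_0$ being chosen. Given all design points, errors and $X_0$, that event has probability $J/M$, so their joint law is unchanged. Since $P^*(|m(X_0)|=A)\ge1/2$,

$$P^*\big(|\hat m(X_0)|\le A/2\big)\ge\tfrac34\quad\Longrightarrow\quad\mathcal R(\hat m)\ge\frac{A^2J}{16M}. \tag{14}$$

Let $\mathcal E$ be the event that no cube contains more than $2\lambda$ design points of $\mathcal S_0$. In parts (a) and (b), $\lambda$ is of the order of a positive power of $n$. Chernoff's bound then gives $P^*(\mathcal E^c)\le Me^{-\lambda/3}\to0$. On $\mathcal E$, conditionally on all design points, $X_0$ and the chosen cubes, the disjoint supports and independent signs give

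$$E^*(z\cdot Y')^2\le(2\lambda+\sigma^2)|z|^2,\qquad z\in\mathbb R^n. \tag{15}$$

**Part (a)**

Put $r=q+1$, and choose

$$M\asymp n^{2/(2+\gamma)},\qquad J=\lceil M^{1-\gamma}/(2r^5)\rceil .$$

Then $J\le M^{1-\gamma}$ and $M^{-\gamma}\asymp\lambda^{-2}\asymp n^{-2\gamma/(2+\gamma)}$. Define

$$B=\{z\in[-1,1]^d:|H^{-1/2}z|\le1\},\qquad T=n|B| .$$

The set $B$ is a symmetric convex body. The fit at $x$ gives weight only to observations in $x+B$.

*Small windows.* Take $m\equiv1$, and let $N_x$ count the design points of $\mathcal S_1$ in $x+B$. A discarded fit has squared error 1. An accepted fit has $\sum_iw_i=1$, so its variance, given $\mathcal S_0$ and the design, is at least $\sigma^2/N_x$. Since $EN_x\le T$, Jensen's inequality yields

$$\mathcal R(\hat m)\ge\frac{\min(1,\sigma^2)}{1+T}. \tag{16}$$

This proves (6) if $T\le C_0r^5\lambda^2$, for any fixed $C_0$.

*Large windows.* We use the random test function. Here $Z=O_P(z)$ means that $P^*(Z>tz)$ is arbitrarily small for large $t$ and $n$, uniformly in $q$, $H$ and the pre-fits.

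Take a maximal disjoint family of translates of $(\kappa/4)B$ with centres in $\Omega$. They lie in $[-1,2]^d$, so their number is at most $C/|B|=Cn/T$. The translates of $(\kappa/2)B$ with the same centres cover $\Omega$. Making them disjoint partitions $\Omega$ into at most $Cn/T$ cells, and $\omega(x,t)\ge\kappa$ whenever $x$ and $t$ lie in the same cell.

Condition on the design of $\mathcal S_0$ and on the unordered set $\{X_0,\dots,X_n\}$, where $X_1,\dots,X_n$ is the design of $\mathcal S_1$. Then $X_0$ is uniform on this set. In each occupied cell, the values of $1,\phi_1,\dots,\phi_q$ at its points form a matrix that is affine in $y=Y'/\sigma$. Apply Lemma 3 to each of these matrices.

Consider the quantities of the lemma that belong to $X_0$ and its cell.

- Summed over all points of all cells, the $\pi_i$ give at most $Cr^2n/T$. Hence $E^*\pi_0\le Cr^2/T$.
- Summed in the same way and over $j$, the squared row norms of the $F_j$ give at most $Crn/T$. By (15), $E^*\sum_j(F_jy)_0^2\le Cr\lambda/T$ on $\mathcal E$.
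- Given also $m$ and $X_0$, the vector $y$ is normal with covariance $I$. Hence $E^*\Lambda(y)\le2r$.

Markov's inequality, Lemma 3(ii) and Lemma 1 now give

$$|w(X_0)|^2=O_P(r^5\lambda/T). \tag{17}$$

Put $W=\sum_{i\ge1}m(X_i)^21\{X_i\in X_0+B\}$. Under $P^*$, each cube other than that of $X_0$ is chosen with probability $(J-1)/(M-1)\le M^{-\gamma}r^{-5}$. Therefore

$$E^*W\le\lambda+TM^{-\gamma}r^{-5}. \tag{18}$$

We have $|\sum_iw_im(X_i)|\le|w|\sqrt W$. The errors of $\mathcal S_1$ are independent of $w$, so their contribution to $\hat m(X_0)$ is $\sigma|w|$ times a standard normal variable. By (17) and (18),

$$\hat m(X_0)^2=O_P\Big(\frac{r^5\lambda^2}{T}+\lambda M^{-\gamma}\Big)=O_P\Big(\frac{r^5\lambda^2}T+\frac1\lambda\Big).$$

If $C_0$ and $n$ are large enough and $T>C_0r^5\lambda^2$, then (14) applies. Since $J/M\ge M^{-\gamma}/(2r^5)$, this proves (6).

**Part (b)**

Take $M\asymp n^{1/(1+\gamma)}$ and $J=\lfloor M^{1-\gamma}\rfloor$, so that $J/M\asymp1/\lambda\asymp n^{-\alpha_0}$. Let $\hat m(x)=w(x)\cdot Y'$, with weights depending only on $x$ and the design. Its risk at $m=0$ is $\sigma^2E|w(X_0)|^2$. If this is below $c/\lambda$ for a sufficiently small $c$, then (15) and Markov's inequality show that (14) applies. In both cases $\mathcal R(\hat m)\ge cn^{-\alpha_0}$.

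**Part (c)**

Take $M\asymp n$, at least twice the total number of observations, and $J=\lfloor M^{1-\gamma}\rfloor$. With $P^*$-probability at least $1/4$, we have $|m(X_0)|=A$ and the cube of $X_0$ contains no observation. The sign of $m(X_0)$ is then independent of the data. Hence $\mathcal R\ge A^2J/(4M)\ge cn^{-\gamma}$. ∎

### B.4 Proof of Theorem 4

Write $\rho_j(B)=E\int_B(\hat m_j-m)^2f$. Put $\varepsilon'=\varepsilon$ in case (a) and $\varepsilon'=\theta\varepsilon$ in case (b). We show by induction that

$$\rho_j(Q)\le C\big\{n^{-1}+\varepsilon'\mu(Q^{+(2j+1)h_j})\big\},\qquad Q\in\mathcal Q_{h_j}. \tag{19}$$

For $j=0$ this follows from (8), Lemma 2 and $h_0^{d\gamma}=\varepsilon$.

Let $j\ge1$ and $Q\in\mathcal Q_{h_j}$. At most $C\theta$ cubes of $\mathcal Q_{h_{j-1}}$ meet $Q^*$. Summing (19) over them gives

$$\rho_{j-1}(Q^*)\le C\big\{\theta/n+\varepsilon'\mu(Q^{+(2j+1)h_j})\big\}.$$

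Apply Theorem 1 conditionally on the earlier samples, once with the best polynomial and once with $v=\hat m_{j-1}$. This yields

$$\rho_j(Q)\le C\big[n^{-1}+\min\{b(Q^*),\theta/n\}+\varepsilon'\mu(Q^{+(2j+1)h_j})\big].$$

In case (a), (4) gives $\theta=n^{\gamma/(k+1+\gamma)}$ and $\theta/n=\varepsilon^{1/\gamma}$. By Lemma 2 the minimum is at most

$$b(Q^*)^{1-\gamma}(\theta/n)^\gamma\le C\varepsilon\mu(Q^*).$$

In case (b), Lemma 2 and (11) bound it by

$$b(Q^*)^{1-\tau}(\theta/n)^\tau\le C\theta\,n^{-\tau}h_k^{d(\gamma-\tau)}\mu(Q^*)=C\theta\varepsilon\mu(Q^*).$$

This proves (19). Summing it for $j=k$ gives $\mathcal R(\hat m_k)\le C\{(nh_k^d)^{-1}+\varepsilon'\}\le C\varepsilon'$. ∎

### B.5 Proof of Theorem 5

For the upper bound, let $\mathcal Q_{h_j}$ be the partition into blocks. Then B.4 applies unchanged, with $\kappa=1$.

For the lower bound, let the blocks of step $j$ have volume $T_j/n$. Choose powers $M$ and $\vartheta$ of $2^d$ with

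$$M\asymp n^{(k+1)/(k+1+\gamma)},\qquad\vartheta\asymp\lambda=n/M,$$

and put $t_j=\lambda\vartheta^j$. Then $t_k\asymp M^\gamma=o(n)$, and we must prove $\mathcal R(\hat m_k)\ge cM^{-\gamma}$. If $T_k<t_k$, this follows from the argument for (16).

Otherwise, let $j$ be the smallest index such that $T_l\ge t_l$ for all $l\ge j$. For large $n$, there are at least $J=\lfloor M^{1-\gamma}\rfloor$ dyadic cubes $R$ of volume $t_j/n$. In each of $J$ of them, place one bump $\psi_S$ on a dyadic subcube $S$ of volume $1/M$. The sum $m$ of these bumps belongs to $\mathcal F$. With $e=\hat m_k-m$, it suffices to show for each of these $R$ that

$$E\int_Re^2\ge c/M. \tag{20}$$

The cube $R$ lies in a single block of every step $l\ge j$. Let $\mathcal N\subset R$ be the set of points at which one of these steps discards the fit. By (7), $E|\mathcal N|\le C/n=C|S|/\lambda$.

Put $\phi=\hat m_{j-1}$, or $\phi=0$ if $j=0$. A composition of affine maps is affine, so there are random constants $\beta_0,\beta_1$ with

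$$\hat m_k=\beta_0+\beta_1\phi\qquad\text{on }R\setminus\mathcal N. \tag{21}$$

We will use that, for independent uniform points $z,z'$ of a set $B$, the mean of $\{e(z)-e(z')\}^2$ is at most $2|B|^{-1}\int_Be^2$.

*Case 1: $j=0$, or $j\ge1$ and $T_{j-1}\le500$.* Draw $z,z'$ independently and uniformly from $S$. With probability at least $c$ we have $|m(z)-m(z')|=A$. If $j\ge1$, then given $z,z'$, their blocks in step $j-1$ are both empty with probability at least $(1-1000/n)^n\ge c$. In that event $\phi(z)=\phi(z')=0$, which holds trivially if $j=0$.

The probability that $z$ or $z'$ lies in $\mathcal N$ tends to zero. By (21), $|e(z)-e(z')|=A$ with probability at least $c$, and (20) follows.

*Case 2: $j\ge1$ and $T:=T_{j-1}>500$.* Minimality of $j$ gives $T<t_{j-1}$. Draw $z,z'$ independently and uniformly from $R$. With probability tending to one, they avoid $S\cup\mathcal N$ and lie in different blocks of step $j-1$.

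By (7), step $j-1$ discards the fit at $z$ with probability at most $4/500$. By Markov's inequality, the block of $z$ contains more than $500T$ observations with probability at most $1/500$. Suppose that neither happens and that the blocks differ. Given $z,z'$, the design of $\mathcal S_{j-1}$ and the earlier samples, $\phi(z)-\phi(z')$ is then normal with variance at least $\sigma^2/(500T)$.

Consequently, for small $c$ and large $n$, the event

$$z,z'\notin S\cup\mathcal N,\qquad|\phi(z)-\phi(z')|\ge cT^{-1/2}$$

has probability at least $7/8$. With probability at least $3/4$ over the data, it therefore holds for at least half of all pairs $(z,z')$. For these pairs $e(z)-e(z')=\beta_1\{\phi(z)-\phi(z')\}$, so that

$$\int_Re^2\ge c\beta_1^2\frac{|R|}T\ge c\beta_1^2\frac\vartheta n\ge\frac{c\beta_1^2}M. \tag{22}$$

At most $1+\lambda$ blocks of step $j-1$ meet $S$, and all of them lie in $R$. Theorem 1 with $v=0$, and with $Q=Q^*$ equal to each of these blocks, gives $E\int_S\phi^2\le C/M$. Hence, after enlarging $C$, we have $\int_S\phi^2\le C/M$ with probability at least $3/4$.

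With probability tending to one, $|\mathcal N|\le\lambda^{-1/2}|S|$. Since $m$ equals $A$ and $0$ on fixed positive fractions of $S$, this implies $\inf_\beta\int_{S\setminus\mathcal N}(m-\beta)^2\ge c/M$ for large $n$. On these two events, (21) and the triangle inequality give

$$\Big(\int_Re^2\Big)^{1/2}\ge(c-C|\beta_1|)M^{-1/2}. \tag{23}$$

For large $n$, (22) and (23) hold simultaneously with probability at least $1/4$. Using (23) if $|\beta_1|\le c/(2C)$ and (22) otherwise proves (20). ∎
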